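# The exact normality threshold for feature hashing, with finite-sample bounds for the MLE and control variate estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**
Feature hashing compresses $D$-dimensional vectors into $N$-dimensional sketches. Verma, Pratap and Thakur (2022) reduce the variance of its inner product estimate by control variates (CV) and maximum likelihood estimation (MLE). Their analysis rests on a theorem that the joint sketch of two vectors is asymptotically normal if the inputs have $2+\delta$ bounded moments and $N=o(D^{\delta/(2(2+\delta))})$. We give a necessary and sufficient condition for normality, uniformly over convex sets, for arbitrary inputs. Under the moment assumption with $\delta\ge4$, normality holds exactly when $N=o(D^{2/3})$. The best general Berry–Esseen bounds stop at $N=o(D^{1/2})$. For $\delta<4$ the worst-case threshold is $c_*D^{\delta/(2+\delta)}\log D$, and we determine $c_*$. We also prove finite-sample versions of the CV and MLE variance formulas that need no relation between $N$ and $D$.

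**Keywords** Dimensionality reduction · Feature hashing · Central limit theorem · Control variate · Maximum likelihood estimator

## 1 Introduction

Learning algorithms often replace high-dimensional data by short random sketches that approximately preserve inner products. A Gaussian random projection gives an exactly normal sketch, so likelihood methods apply directly, but its projection matrix is dense. Feature hashing needs only one addition per nonzero input entry, but its sketch is only approximately normal. This work determines when that approximation is valid.

**Definition 1** (Feature hashing, Weinberger et al. 2009) Let $h(1),\dots,h(D)$ be uniform on $[N]$ and let $g(1),\dots,g(D)$ be uniform on $\{-1,+1\}$, all independent. The sketches $\boldsymbol\alpha,\boldsymbol\beta\in\mathbb R^N$ of $\mathbf a,\mathbf b\in\mathbb R^D$ are
$$\alpha_k=\sum_{i:h(i)=k}g(i)a_i,\qquad \beta_k=\sum_{i:h(i)=k}g(i)b_i .$$

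Throughout, $\mathbf a$ and $\mathbf b$ are linearly independent, $m_1=\|\mathbf a\|^2$, $m_2=\|\mathbf b\|^2$ and $\lambda=\langle\mathbf a,\mathbf b\rangle$. The usual estimate of $\lambda$ is $Y=\langle\boldsymbol\alpha,\boldsymbol\beta\rangle$. Verma et al. (2022), henceforth VPT, improve it in two ways when $m_1,m_2$ are known.

**The control variate estimator:** The ideal coefficient depends on $\lambda$, so in practice it is evaluated at $Y$:
$$\hat Y_{CV}=Y-w(Y)\big(\|\boldsymbol\alpha\|^2+\|\boldsymbol\beta\|^2-m_1-m_2\big),\qquad w(t)=\frac{t(m_1+m_2)}{m_1^2+m_2^2+2t^2}.\tag{1}$$

**The maximum likelihood estimator:** The estimate $\hat Y_{MLE}$ is a real root of the Gaussian likelihood equation
$$t^3-t^2Y+t\big(m_1\|\boldsymbol\beta\|^2+m_2\|\boldsymbol\alpha\|^2-m_1m_2\big)-m_1m_2Y=0.\tag{2}$$

VPT derive both variance formulas (their Theorems 6 and 8) from their Theorem 4. That theorem asserts joint asymptotic normality of $(\boldsymbol\alpha,\boldsymbol\beta)$ when the inputs have $2+\delta$ bounded empirical moments and $N=o(D^{\delta/(2(2+\delta))})$. Its proof, like ours, uses fully independent hash values.

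### 1.1 Our contribution

We first normalize the sketch. Put
$$\Gamma=\begin{bmatrix}m_1&\lambda\\ \lambda&m_2\end{bmatrix},\qquad u_i=\Gamma^{-1/2}\begin{bmatrix}a_i\\ b_i\end{bmatrix},\qquad \ell_i=\|u_i\|^2,\qquad x_i=\sqrt N\,u_i .$$
The $\ell_i$ are the leverage scores of the pair. We have $\sum_i x_ix_i^T=NI_2$ and $\sum_i\ell_i=2$. The normalized sketch is $W=(W_1,\dots,W_N)\in(\mathbb R^2)^N$, where $W_k=\sum_{i:h(i)=k}g(i)x_i$. Up to the order of coordinates, this is the vector in VPT's Theorem 4.

Since the dimension of $W$ grows, convergence must be measured in a metric. Total variation is unsuitable because $W$ is discrete. We use the standard choice
$$\Delta=\sup_{K\text{ convex}}\big|\Pr[W\in K]-\Pr[G\in K]\big|,\qquad G\sim\mathcal N(0,I_{2N}).$$

Let $H=\{i:\ell_i>1/N\}=\{i:\|x_i\|>1\}$ be the set of *heavy* features. For $y\in\mathbb R^2$, put
$$f_i(y)=e^{-\|x_i\|^2/2}\cosh\langle x_i,y\rangle,\qquad F=\sum_{i\in H}f_i .$$
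With $\zeta\sim\mathcal N(0,I_2)$, define
$$Q=\frac1{\sqrt N}\sum_{i=1}^D\min\{\|x_i\|^2,\|x_i\|^4\},\qquad R=\mathbb E\min\Big\{\frac{F(\zeta)^2}{N},\,F(\zeta)\Big\}.\tag{3}$$
The quantity $Q$ measures small departures from normality accumulated over all buckets. The quantity $R$ measures whether the buckets containing heavy features stand out. It vanishes when $H$ is empty.

Our results are as follows.

- **A complete criterion.** For all inputs, $\Delta\le C(\sqrt Q+\sqrt R)$. Along any sequence of inputs and sketch sizes, $\Delta\to0$ if and only if $Q\to0$ and $R\to0$ (Theorem 3).
- **The optimal range of $N$.** Under VPT's moment assumption, the threshold is $D^{2/3}$ for $\delta\ge4$. For $\delta<4$ the worst-case threshold is $c_*D^{\delta/(2+\delta)}\log D$. No input is asymptotically normal outside the range $N=o(D^{2/3})$ (Corollary 6).
- **Variance formulas beyond the threshold.** We bound the actual mean squared errors of (1) and (2) for all inputs and all $N$. At a fixed angle, VPT's formulas are asymptotically exact whenever $N\to\infty$ and $\max_i\ell_i\to0$ (Theorems 8 and 9).

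### 1.2 Related work

Ahfock et al. (2021) prove a central limit theorem for this sketch with $N$ fixed. Verma and Pratap (2025) use joint normality to analyze locality sensitive hashing, under the same restriction on $N$ as VPT.

General Berry–Esseen bounds over convex sets also apply to $W$. The strongest we know is due to Zhilova (2026); see also Ling (2026). Her Theorem 1.1 gives $\Delta\le C(\sum_i\|x_i\|^4)^{1/2}$ and is optimal for general independent sums. If $\sum_i\|x_i\|^4\le1$, then $R=0$ and our bound is smaller by a factor of order $N^{1/4}$. Table 1 compares the resulting ranges. For $1\le\delta\le2$, her Theorems 1.1 and 1.2 already give $N=o(D^{\delta/(2+\delta)})$, and our gain is the logarithm and the exact constant. For $\delta>2$ we improve the exponent.

**Table 1** Range of normality for inputs with $2+\delta$ bounded moments, $\delta\ge4$

| Result applied | Range |
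|---|---|
| VPT, Theorem 4 (no metric specified) | $N=o(D^{\delta/(2(2+\delta))})$ |
| Bentkus (2003), Raič (2019) | $N=o(D^{2/7})$ |
| Fang and Koike (2024) | $N=o(D^{2/5})$, up to logarithms |
| Zhilova (2026) | $N=o(D^{1/2})$ |
| This work | $N=o(D^{2/3})$, necessary and sufficient |

Equation (2) originates with Li et al. (2006). Kang et al. (2026) rewrite it as a control variate fixed point equation, and we use that form in Theorem 9. Li and Li (2023) compute the asymptotic variance of the related normalized estimator, including its fourth-order correction.

Several of our tools are borrowed. We use Lindeberg's replacement method, and the random two-block partition that also appears in Zhilova (2026, Lemma 2.2). Smoothing by a kernel with compactly supported Fourier transform is classical; Klartag (2009) uses it to obtain fourth-order accuracy for Rademacher sums. Our treatment of heavy features adapts the truncated second moment method for sparse mixtures (Ingster 1997; Donoho and Jin 2004). Quantities analogous to $R$ occur in Cai and Wu (2014) and Ditzhaus and Janssen (2018). The main new step is to reduce the discrete, dependent sketch to such a mixture, under a condition that is also necessary.

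**Organization of the paper:** Section 2 collects standard facts. Section 3 proves the normality criterion and then treats the two estimators. Section 4 concludes. Three lemmas are proved in the Appendix.

## 2 Background

**Table 2** Notations

| Symbol | Meaning |
|---|---|
| $C,c$ | positive constants, absolute unless stated otherwise, that may change between lines |
| $d_c,\ d_{TV}$ | largest difference of probabilities over convex sets, and over all Borel sets |
| $X_i$ | vector in $(\mathbb R^2)^N$ with $g(i)x_i$ in block $h(i)$ and zeros elsewhere |
| $X_i^*$ | independent centered Gaussian with the covariance of $X_i$, namely $I_N\otimes x_ix_i^T/N$ |
| $W_J,\ W_J^*$ | $\sum_{i\in J}X_i$ and $\sum_{i\in J}X_i^*$, so that $W=W_{[D]}$ |
| $\Sigma_J$ | $N^{-1}\sum_{i\in J}x_ix_i^T$ |
| $\varphi$ | density of $\zeta$; thus $f_i\varphi$ is the density of $\zeta+g(i)x_i$ |
| $\Lambda$ | $\sum_i\ell_i^2$, which is at most $2\max_i\ell_i$ |

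Expectations of functions on $\mathbb R^2$ written without an argument are taken at $\zeta$.

We have $d_c\le d_{TV}$. Both distances are invariant under invertible affine maps. Neither increases when the same independent vector is added to both arguments. Pinsker's inequality gives
$$d_{TV}\big(\mathcal N(0,\Sigma),\mathcal N(0,I)\big)\le C\|\Sigma-I\|_F.\tag{4}$$

**Lemma 1** (Ball 1993; in this form, Bentkus 2003) *Let $K\subset\mathbb R^n$ be convex and let $G$ be standard Gaussian. Let $K^\varepsilon$ be the $\varepsilon$-neighborhood of $K$, and let $K^{-\varepsilon}$ be the set of centers of closed $\varepsilon$-balls contained in $K$. Then $\Pr[G\in K^\varepsilon\setminus K]$ and $\Pr[G\in K\setminus K^{-\varepsilon}]$ are at most $Cn^{1/4}\varepsilon$.*

**Lemma 2** (Bonami 1970) *A polynomial $P$ of degree two in independent uniform signs satisfies $\mathbb EP^4\le81(\mathbb EP^2)^2$.*

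## 3 Analysis

**Theorem 3** *There are absolute constants $C,c,N_0$ such that the following hold for all linearly independent $\mathbf a,\mathbf b\in\mathbb R^D$.*

1. *For every $N$, $\ \Delta\le C(\sqrt Q+\sqrt R)$.*
2. *For $N\ge N_0$, $\ \Delta\ge c\min\{1,Q^2\}$ and $\Delta\ge1-C/Q^2$.*
3. *Along any sequence of inputs and sketch sizes, $\Delta\to0$ if and only if $Q\to0$ and $R\to0$.*

The proof uses two lemmas, proved in the Appendix. The first removes the discreteness of the sketch. The second replaces one feature by a Gaussian once some Gaussian noise is present.

**Lemma 4** *Let $V_1,\dots,V_N\in\mathbb R^2$ be independent with covariance $I_2$. Suppose each is a sum of deterministic vectors of length at most $\tau$, multiplied by independent uniform signs. Then $V=(V_1,\dots,V_N)$ satisfies $d_c(V,G)\le C\tau N^{1/4}$.*

**Lemma 5** *If $\|x_i\|\le1$ and $G$ is independent of $X_i$ and $X_i^*$, then*
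$$d_{TV}(G/2+X_i,\;G/2+X_i^*)\le C\|x_i\|^4/\sqrt N .$$

***Proof of Theorem 3***

**Step 1: the features outside $H$.** We show that, with $G$ independent of $W_H$,
$$d_c(W,\;G+W_H)\le C\sqrt Q.\tag{5}$$
We may assume $Q\le1/100$. Put $\kappa=Q/\sqrt N$, $\tau^2=10\kappa$ and $L=\{i:\|x_i\|\le\tau\}\subset H^c$. For $i\notin L$ we have $\|x_i\|^2\le\tau^{-2}\min\{\|x_i\|^2,\|x_i\|^4\}$. Hence $\operatorname{Tr}\Sigma_{L^c}\le1/10$ and $\Sigma_L\succeq0.9I_2$.

A uniformly random partition $L=A\cup A'$ satisfies
$$\mathbb E\|\Sigma_A-\Sigma_{A'}\|_F^2=N^{-2}\sum_{i\in L}\|x_i\|^4\le\kappa/N\le1/100 .$$
We can therefore fix a partition with $\Sigma_A,\Sigma_{A'}\succeq0.4I_2$. Let $J=H^c\setminus A$, which contains $A'$.

The matrix $S_k=\sum_{i\in A:h(i)=k}x_ix_i^T$ has mean $\Sigma_A$. Each entry of $S_k-\Sigma_A$ is a sum of independent centered terms bounded by $\tau^2$, with total variance at most $\kappa$. Its fourth moment is thus at most $3\kappa^2+\tau^4\kappa\le4\kappa^2$. By Markov's inequality and a union bound, $S_k\succeq I_2/4$ for all $k$, except with probability $CN\kappa^2=CQ^2$.

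Condition on values $(h(i))_{i\in A}$ for which this holds. Let $G_S$ be an independent centered Gaussian with block diagonal covariance $(S_1,\dots,S_N)$. Multiplying block $k$ by $S_k^{-1/2}$ and applying Lemma 4 gives
$$d_c(W_A,G_S)\le C\tau N^{1/4}\le C\sqrt Q .$$
The vector $G_S$ is distributed as $G/2$ plus an independent vector. So Lemma 5 lets us replace $X_i$ by $X_i^*$ for $i\in J$, one at a time, and
$$d_{TV}(G_S+W_J,\;G_S+W_J^*)\le CQ .$$
Replace $G_S$ by $W_A$ on both sides and average over the conditioning. We obtain
$$d_c(W_A+W_J,\;W_A+W_J^*)\le C\sqrt Q .$$

Since $\Sigma_J\succeq0.4I_2$, the vector $W_J^*$ is also distributed as $G/2$ plus an independent vector. Lemma 5, now applied to the features in $A$, gives $d_{TV}(W_A+W_J^*,W_{H^c}^*)\le CQ$. Finally, $W^*_{H^c}$ has covariance $I_N\otimes(I_2-\Sigma_H)$, and $\operatorname{Tr}\Sigma_H\le\kappa$. By (4) it is within $C\sqrt N\kappa=CQ$ of $G$. Adding $W_H$ proves (5).

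**Step 2: the heavy features.** Let $n=|H|$, so that $n\le Q\sqrt N$. Write $R=R_1+R_2$, where
$$R_1=N^{-1}\mathbb E[F^2\mathbf 1_{F\le N}],\qquad R_2=\mathbb E[F\mathbf 1_{F>N}].$$
For part 1 we may assume $Q,R\le1$. Put $\bar f_i=f_i\mathbf 1_{F\le N}$. The density of $G+W_H$ relative to the law of $G$ is at least
$$\mathcal L(y)=N^{-n}\sum_{h:H\to[N]\text{ injective}}\ \prod_{i\in H}\bar f_i(y_{h(i)}).$$
A random $h$ fails to be injective on $H$ with probability at most $n^2/(2N)$. Also $\mathbb Ef_i=1$ and $\sum_{i\in H}(1-\mathbb E\bar f_i)=R_2$. Therefore $\mathbb E\mathcal L(G)\ge1-Q^2/2-R_2$.

Two injections $h,h'$ define a partial matching $\mathcal M=\{(i,j):h(i)=h'(j)\}$. The expectation of the product of their two terms is at most $\prod_{(i,j)\in\mathcal M}\mathbb E[\bar f_i\bar f_j]$. At most $N^{2n-|\mathcal M|}$ pairs give the same $\mathcal M$. Hence
$$\mathbb E\mathcal L(G)^2\le\prod_{i,j\in H}\Big(1+\frac{\mathbb E[\bar f_i\bar f_j]}N\Big)\le e^{R_1}\le1+2R_1 .$$
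It follows that
$$d_{TV}(G+W_H,G)\le\mathbb E(1-\mathcal L(G))_+\le\big(\mathbb E(1-\mathcal L(G))^2\big)^{1/2}\le\sqrt{2R+Q^2}.$$
Together with (5), this proves part 1.

**Step 3: a convex test for $Q$.** One coordinate of each $x_i$ has square at least $\|x_i\|^2/2$. So there is $r\in\{1,2\}$ for which the numbers $z_i=x_{i,r}$ satisfy
$$\sum_i\min\{z_i^2,z_i^4\}\ge Q\sqrt N/8,\qquad\sum_iz_i^2=N .$$
Consider the convex function
$$T(y)=N^{-1/2}\sum_{k=1}^N\big(y_{k,r}^2/2+\cos y_{k,r}\big).$$
With $d_i=1-\cos z_i$, we have $\mathbb E\cos W_{k,r}=\prod_i(1-d_i/N)$. For $N\ge4$, the inequality $\log(1-t)\ge-t-t^2$ on $[0,1/2]$ gives
$$\tfrac12+\log\mathbb E\cos W_{k,r}\ge\frac1N\sum_i\Big(\frac{z_i^2}2-d_i-\frac{d_i^2}N\Big).$$
Now $z_i^2/2-d_i\ge c\min\{z_i^2,z_i^4\}$ and $d_i^2\le\min\{z_i^2,z_i^4\}$. The right side is therefore at least $cQ/\sqrt N$ for $N\ge N_0$. Since $\mathbb E\cos G_{k,r}=e^{-1/2}$ and the second moments of $W$ and $G$ agree,
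$$\mu:=\mathbb ET(W)-\mathbb ET(G)\ge cQ .$$

For $k\ne k'$, the product formula for cosines gives
$$\mathbb E[\cos W_{k,r}\cos W_{k',r}]=\prod_i(1-2d_i/N)\le\prod_i(1-d_i/N)^2 .$$
Thus $\operatorname{Var}\sum_k\cos W_{k,r}\le N$. Also $\operatorname{Var}\sum_kW_{k,r}^2=\frac2N\sum_{i\ne j}z_i^2z_j^2\le2N$. Hence $\operatorname{Var}T(W)\le3$, and likewise $\operatorname{Var}T(G)\le3$.

Because $T$ is convex, the distribution functions of $T(W)$ and $T(G)$ differ by at most $\Delta$. Chebyshev's inequality at the midpoint of the means gives $\Delta\ge1-24/\mu^2$. In particular, $\Delta\ge1/2$ if $\mu\ge7$. If $\mu<7$, write $\mu$ as the integral of the difference of the distribution functions. Bound the integrand by $\Delta$ within distance $t$ of $\mathbb ET(G)$, and by Chebyshev's inequality elsewhere. This gives $\mu\le2t\Delta+C/t$ for all $t>0$, so $\Delta\ge c\mu^2$. Part 2 follows.

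**Step 4: convex tests for $R$.** Sufficiency in part 3 follows from part 1. For necessity, suppose $\Delta\to0$. By passing to subsequences, we may assume that $N$ is constant or that $N\to\infty$.

If $N$ is constant, then $\sum_kW_k=\sum_ig(i)x_i$ converges in law to $\mathcal N(0,NI_2)$. Its characteristic function $\prod_i\cos\langle t,x_i\rangle$ converges uniformly on compact sets to a positive limit. It vanishes at $t=\pi x_i/(2\|x_i\|^2)$ for every nonzero $x_i$, so $\max_i\|x_i\|\to0$. Hence $Q\to0$, and eventually $R=0$.

Now let $N\to\infty$. Part 2 gives $Q\to0$, so $n=o(\sqrt N)$, and (5) gives $d_c(G+W_H,G)\to0$. We may assume $H=[n]$ with $n\ge1$. Let $G'$ have independent blocks, where $G_i'$ has density $f_i\varphi$ for $i\le n$ and $G'_k=G_k$ for $k>n$. Heavy features collide with probability $o(1)$. Therefore, uniformly over convex sets $K$ invariant under permutations of the blocks,
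$$\Pr[G'\in K]-\Pr[G\in K]\to0.\tag{6}$$

Put $q(s)=\mathbb E[F\mathbf 1_{F>s}]$. We first show that $q(tN)\to0$ for each fixed $t>0$. The function $F$ is convex. It is also analytic and nonconstant, so $F(\zeta)$ has no atoms. Choose $s_N$ with $\Pr[F(\zeta)>s_N]=1/N$. Let $s=\max\{s_N,tN\}$ and $\theta=\Pr[F(\zeta)>s]\le1/N$. For $K=\{y:\max_kF(y_k)\le s\}$,
$$\Pr[G\in K]=(1-\theta)^N\ge\tfrac14,\qquad\Pr[G'\in K]\le(1-\theta)^{N-n}e^{-q(s)} .$$
Since $n\theta\to0$, (6) forces $q(s)\to0$. If $s_N\ge tN$, then $q(s)\ge s_N/N\ge t$. So eventually $s=tN$, which proves the claim.

Choose $t_N\to0$ so slowly that $q(t_NN)/t_N\to0$. Put
$$\tilde F=N^{-1}F\,\mathbf 1_{F\le t_NN},\qquad v=N\,\mathbb E\tilde F^2 .$$
Then $R\le v+q(t_NN)$, so it remains to show that $v\to0$. Suppose instead that $v\ge v_0>0$ along a subsequence.

Under both $G$ and $G'$, the probability that some block has $F>t_NN$ is at most $q(t_NN)(1+1/t_N)\to0$. Let $T_0=\sum_{k>n}\tilde F(G_k)$. Since $\mathbb E\tilde F\le n/N$ and $n^2/N\to0$, we have $\operatorname{Var}T_0=(1+o(1))v$. Its summands lie in $[0,t_N]$. By Lindeberg's theorem, $(T_0-\mathbb ET_0)/\sqrt v$ converges to a standard normal.

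Now consider the first $n$ blocks. The nonnegative sum $\sum_{i\le n}\tilde F(G_i)$ has mean at most $n^2/N\to0$. In contrast, $\sum_{i\le n}\tilde F(G_i')$ has mean $\mathbb E[F\tilde F]=v$ and variance at most $t_Nv$. It therefore exceeds $v/2$ with probability tending to one. For the convex set $K=\{y:N^{-1}\sum_kF(y_k)\le\mathbb ET_0\}$, we conclude that
$$\Pr[G\in K]\to\tfrac12,\qquad\limsup\Pr[G'\in K]\le\Pr\big[\mathcal N(0,1)\le-\sqrt{v_0}/2\big]<\tfrac12 .$$
This contradicts (6) and completes the proof. □

**Effect of sparsity and moments:** Put $p=1+\delta/2$ and $\gamma=\delta/(2+\delta)=1-1/p$. In VPT's setting, the empirical $(2+\delta)$-th moments of $\mathbf a,\mathbf b$ are bounded and $\Gamma/D$ has a nonsingular limit. Then $D\ell_i=O(a_i^2+b_i^2)$, so for some constant $B>2^p$,
$$\frac1D\sum_{i=1}^D(D\ell_i)^p\le B.\tag{7}$$

**Corollary 6** *Let $D\to\infty$, with $\delta>0$, $B>2^p$ and $\varepsilon\in(0,1)$ fixed.*

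1. *For arbitrary inputs, let $D_0\le D$ be the number of $i$ with $(a_i,b_i)\neq(0,0)$. If $\Delta\to0$, then $N=o(D_0^{2/3})$. If $N/D_0^{2/3}\to\infty$, then $\Delta\to1$.*
2. *Let $\delta\ge4$ and assume (7). Then $\Delta\to0$ if and only if $N=o(D^{2/3})$. In that range, $\Delta=O(N^{3/4}/\sqrt D)$.*
3. *Let $\delta<4$ and $c_*=2\gamma(B-2^p)^{-1/p}$. If $N\le(1-\varepsilon)c_*D^\gamma\log D$, then $\Delta\to0$ for all inputs satisfying (7). If $N\ge(1+\varepsilon)c_*D^\gamma\log D$, then $\Delta\to1$ for some inputs satisfying (7).*

***Proof*** Implied constants here may depend on $\delta,B,\varepsilon$. The function $t^2/(1+t)$ is convex on $[0,\infty)$ and is at most $\min\{t,t^2\}$. Since $\sum_i\|x_i\|^2=2N$, Jensen's inequality gives
$$Q\ge\frac{4N^{3/2}}{D_0+2N}\ge\min\Big\{\frac{2N^{3/2}}{D_0},\sqrt N\Big\}.$$
Part 1 follows from Theorem 3.

Assume (7). Then $\ell_{\max}:=\max_i\ell_i\le B^{1/p}D^{-\gamma}$. Moreover,
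$$Q\le B^{2/p}N^{3/2}/D\quad\text{if }p\ge2,\qquad Q\le BN^{p-1/2}D^{1-p}\quad\text{if }p<2.\tag{8}$$
The first bound is the power mean inequality, and the second uses $\min\{t,t^2\}\le t^p$. If $\delta\ge4$, then $\gamma\ge2/3$, so $N=o(D^{2/3})$ makes $H$ eventually empty. Part 2 follows from (8), Theorem 3 and part 1.

Let $\delta<4$ and $N\le(1-\varepsilon)c_*D^\gamma\log D$. Since $\gamma<2/3$ and $\gamma(p-1/2)<p-1$, (8) gives $Q\to0$. By Jensen's inequality, the terms other than the largest contribute at least $(2-\ell_{\max})^p=2^p-o(1)$ to (7). Hence
$$\ell_{\max}\le(2\gamma/c_*+o(1))D^{-\gamma}.$$
If $H$ is empty, then $R=0$. Otherwise $\log N\ge\gamma\log D-O(1)$, so eventually $\max_i\|x_i\|^2\le(2-\varepsilon)\log N$. In that case we also have $|H|\le\sum_i(N\ell_i)^p=O(\log^pN)$.

Put $s=\varepsilon/2$. By convexity, $\mathbb Ef_i^{1+s}\le e^{s(1+s)\|x_i\|^2/2}\le N^{s-s^3}$. Minkowski's inequality now gives
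$$R\le N^{-s}\,\mathbb EF^{1+s}\le|H|^{1+s}N^{-s^3}\to0 .$$
Thus $\Delta\to0$.

For the converse, let $\ell=(1+\varepsilon/2)^{-1}(2\gamma/c_*)D^{-\gamma}$, and let $d$ be the largest even integer less than $D$. Take $(a_1,b_1)=(\sqrt\ell,0)$. Take the next $d$ pairs to be $(\sqrt{(1-\ell)/d},\pm1/\sqrt d)$ with alternating signs, and set any remaining pair to zero. Then $\mathbf a,\mathbf b$ are orthonormal, and the left side of (7) tends to
$$(1+\varepsilon/2)^{-p}(B-2^p)+2^p<B .$$
Suppose $N\ge(1+\varepsilon)c_*D^\gamma\log D$. Since $N/\log N$ is increasing for large $N$, we have $\liminf\|x_1\|^2/\log N>2$. The convex set $K=\{y:\max_k|y_{k,1}|\le\sqrt{2\log N}\}$ has Gaussian probability tending to one. But the first coordinate of $W_{h(1)}$ equals $\pm\|x_1\|$ plus a centered variable of variance at most one. Hence $\Pr[W\in K]\to0$. □

### 3.1 Variance of the control variate estimator

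The two estimators depend on the sketch only through quadratic forms. This lets us analyze them even when the sketch is far from normal. For a symmetric $D\times D$ matrix $M$, define the centered variable
$$T_M=\sum_{i\ne j}g(i)g(j)\mathbf 1_{h(i)=h(j)}M_{ij}.$$

**Lemma 7** *If the columns of $M$ lie in the span of $\mathbf a,\mathbf b$, then $\sum_iM_{ii}^2\le\Lambda\|M\|_F^2$ and*
$$\mathbb ET_M^2=\frac2N\Big(\|M\|_F^2-\sum_iM_{ii}^2\Big),\qquad\big(\mathbb ET_M^4\big)^{1/2}\le C\|M\|_F^2\Big(\frac1N+\frac\Lambda{\sqrt N}\Big).$$

The proof is in the Appendix. Define
$$\sigma_{CV}^2=\frac1N\Big(m_1m_2+\lambda^2-\frac{2\lambda^2(m_1+m_2)^2}{m_1^2+m_2^2+2\lambda^2}\Big),\qquad\mathcal E=\sqrt{\frac{m_1m_2}N}\Big(\frac1{\sqrt N}+\Lambda\Big).$$
VPT's Theorem 6 concerns the ideal coefficient $w(\lambda)$. Its formula differs from $\sigma_{CV}^2$ by $\frac2N\sum_ia_i^2b_i^2\le2m_1m_2\Lambda/N$. The next result covers the computable estimator (1).

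**Theorem 8** *For all inputs and all $N$,*
$$\Big|\big(\mathbb E(\hat Y_{CV}-\lambda)^2\big)^{1/2}-\sigma_{CV}\Big|\le C\mathcal E .$$

***Proof*** Put $M_1=(\mathbf a\mathbf b^T+\mathbf b\mathbf a^T)/2$, $M_2=\mathbf a\mathbf a^T+\mathbf b\mathbf b^T$ and $M=M_1-w(\lambda)M_2$. Then $Y-\lambda=T_{M_1}$, and the centered control variate in (1) is $T_{M_2}$. Therefore
$$\hat Y_{CV}-\lambda=T_M-\big(w(Y)-w(\lambda)\big)T_{M_2}.$$
Direct calculation gives
$$\|M_1\|_F^2=\frac{m_1m_2+\lambda^2}2,\qquad\operatorname{Tr}(M_1M_2)=\lambda(m_1+m_2),\qquad\|M_2\|_F^2=m_1^2+m_2^2+2\lambda^2 .$$
Hence $2\|M\|_F^2/N=\sigma_{CV}^2\le2m_1m_2/N$, and Lemma 7 yields
$$0\le\sigma_{CV}-(\mathbb ET_M^2)^{1/2}\le\Lambda\sigma_{CV}\le C\mathcal E.\tag{9}$$
The function $w$ is Lipschitz with constant $2/(m_1+m_2)$. The remainder is thus at most $2|T_{M_1}T_{M_2}|/(m_1+m_2)$ in absolute value. By Cauchy–Schwarz and Lemma 7, its $L^2$ norm is at most $C\mathcal E$. □

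### 3.2 Variance of the MLE

The asymptotic variance in VPT's Theorem 8 is
$$\sigma_{MLE}^2=\frac{(m_1m_2-\lambda^2)^2}{N(m_1m_2+\lambda^2)} .$$

**Theorem 9** *Let $\hat Y_{MLE}$ be any real root of (2). For all inputs and all $N$,*
$$\Big|\big(\mathbb E(\hat Y_{MLE}-\lambda)^2\big)^{1/2}-\sigma_{MLE}\Big|\le C\mathcal E .$$
*Moreover, for all $\varepsilon>0$ and $0<s<1$, regardless of $\Lambda$,*
$$\Pr\big[|\hat Y_{MLE}-\lambda|\ge\varepsilon\big]\le\frac{\sigma_{MLE}^2}{(1-s)^2\varepsilon^2}+\frac8{Ns^2}.$$

***Proof*** Rescaling $\mathbf a$ and $\mathbf b$ to unit length divides the roots of (2) by $\sqrt{m_1m_2}$, so assume $m_1=m_2=1$. Then $\sigma_{CV}=\sigma_{MLE}$. The function $w(t)=t/(1+t^2)$ is 1-Lipschitz and bounded by $1/2$. In the notation of the previous proof, (2) is equivalent to
$$t=Y-w(t)T_{M_2}.$$
The error $e=\hat Y_{MLE}-\lambda$ therefore satisfies
$$|e|\le|T_{M_1}|+\tfrac12|T_{M_2}|,\qquad|e-T_M|\le|e|\,|T_{M_2}| .$$
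By Cauchy–Schwarz and Lemma 7, $e-T_M$ has $L^2$ norm at most $C\mathcal E$. With (9), this gives the first claim.

If $|T_{M_2}|\le s$, then $|e|\le|T_M|/(1-s)$. The second claim follows from Chebyshev's inequality, since $\mathbb ET_M^2\le\sigma_{MLE}^2$ and $\mathbb ET_{M_2}^2\le8/N$. □

**Remark 1** Factoring $\sigma_{CV}^2$ and using $m_1^2+m_2^2\ge2m_1m_2$ gives
$$\sigma_{CV}^2=\frac{m_1m_2-\lambda^2}N\cdot\frac{m_1^2+m_2^2-2\lambda^2}{m_1^2+m_2^2+2\lambda^2}\ge\sigma_{MLE}^2 .$$
Suppose the angle between the inputs stays away from $0$ and $\pi$. Then both variance formulas have relative error $O(N^{-1/2}+\Lambda)$. Condition (7) implies $\Lambda\to0$ for every $\delta>0$. Some condition of this kind is needed for the formula to be exact. For $\mathbf a=(1,1)/\sqrt2$ and $\mathbf b=(1,-1)/\sqrt2$, equation (2) is always $t^3+t=0$. The MLE then has zero error, although $\sigma_{MLE}^2=1/N$.

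## 4 Conclusion

The feature hashing sketch of a pair of vectors is asymptotically normal over convex sets exactly when the two quantities in (3) tend to zero. This gives the optimal sketch size under every moment assumption of the form (7), and a barrier at $D^{2/3}$ that no input can pass. The CV and MLE variance formulas remain valid beyond this barrier. We have not determined the optimal rate at which $\Delta$ tends to zero: without heavy features, and for $N\ge N_0$ and $Q\le1$, our bounds place it between $cQ^2$ and $C\sqrt Q$. Another open question is how much independence the hash functions need.

## Appendix—missing proofs

### Proof of Lemma 4

We add a little noise to each block, show that the result is close to Gaussian in total variation, and then remove the noise using separating hyperplanes.

Fix a nonzero smooth real radial function on $\mathbb R^2$ supported in the ball of radius $1/2$. Let $\xi$ have density proportional to the square of its Fourier transform. This density is radial and rapidly decreasing, and the characteristic function of $\xi$ vanishes outside the unit ball. Write $\operatorname{Cov}\xi=\nu I_2$.

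**Claim.** *There are an absolute $\tau_0>0$ and a function $\omega(y)=C(1+\|y\|)^C$ with the following property. Let $S=\sum_j\pm v_j$ have independent uniform signs, with $\sum_jv_jv_j^T=I_2$ and $\|v_j\|\le\tau\le\tau_0$. Let $\tilde S=S+\tau\xi$, with $\xi$ independent of $S$, and let $\rho$ be its density. Put $\Omega=\{y:\varphi(y)\ge\tau^4\}$. Then*
$$\Pr[\tilde S\notin\Omega]\le C\tau^4,\qquad\int(\sqrt\rho-\sqrt\varphi)^2\le C\tau^4,\tag{10}$$
*and for $y\in\Omega$,*
$$\rho(y)\le2\varphi(y),\qquad\big\|\mathbb E[\xi\mid\tilde S=y]-\nu\tau y\big\|\le\tau^2\omega(y),\qquad\mathbb E[\|\xi\|^2\mid\tilde S=y]\le C.\tag{11}$$

*Proof of the claim.* Below, $P$ denotes a polynomial, possibly different at each occurrence, whose degree and coefficients are bounded by absolute constants.

For $|z|\le1$, the function $r(z)=-\log\cos z-z^2/2$ is nonnegative and equals $z^4/12+z^6/45+O(z^8)$. Also, $\sum_j\langle t,v_j\rangle^{2+2l}\le\tau^{2l}\|t\|^{2+2l}$ for integers $l\ge0$. Apply $e^{-u}=1-u+u^2/2+O(u^3)$, valid for all $u\ge0$, to $u=\sum_jr(\langle t,v_j\rangle)$. For $\|t\|\le1/\tau$ we obtain
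$$\prod_j\cos\langle t,v_j\rangle=e^{-\|t\|^2/2}\Big(1+\tau^2P(t)+O\big(\tau^6(1+\|t\|)^C\big)\Big),\qquad P(0)=0.\tag{12}$$

Let $m(\xi)$ be one of $1,\xi_1,\xi_2,\|\xi\|^2$. The Fourier transform of $\rho(y)\mathbb E[m(\xi)\mid\tilde S=y]$ is the left side of (12) times $\chi_m(\tau t)$, where $\chi_m(s)=\mathbb E[m(\xi)e^{\mathrm i\langle s,\xi\rangle}]$. Each $\chi_m$ is a combination of derivatives of the characteristic function, so it vanishes outside the unit ball. Taylor's theorem and the symmetry of $\xi$ give
$$\chi_m(\tau t)=A_m(t)+\tau^2P(t)+O(\tau^6\|t\|^6),\qquad P(0)=0,$$
where $A_m(t)$ equals $1,\ \mathrm i\nu\tau t_1,\ \mathrm i\nu\tau t_2,\ 2\nu$, respectively.

Multiply the two expansions and invert the Fourier transform. Extending the integral of the main terms to $\|t\|>1/\tau$ costs $O(\tau^6)$. Thus, uniformly in $y$,
$$\rho(y)\,\mathbb E[m(\xi)\mid\tilde S=y]=\varphi(y)\big(B_m(y)+\tau^2P_m(y)\big)+O(\tau^6),\tag{13}$$
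where $B_m(y)$ equals $1,\ \nu\tau y_1,\ \nu\tau y_2,\ 2\nu$, respectively. The polynomials $P_m$ have bounded degree and coefficients. They satisfy $\int\varphi P_m=0$, because the polynomials on the Fourier side vanish at $0$.

On $\Omega$ we have $\tau^6\le\tau^2\varphi(y)$ and $\|y\|^2\le8\log(1/\tau)$. Taking $m=1$ in (13) gives $|\rho/\varphi-1|\le\tau^2\omega\le1/2$ on $\Omega$, provided $\tau_0$ is small. Dividing (13) by $\rho$ gives (11), after enlarging $\omega$ and reducing $\tau_0$.

In two dimensions, $\int_{\Omega^c}\varphi=2\pi\tau^4$. Integrating (13) with $m=1$ over $\Omega$ gives
$$\Pr[\tilde S\notin\Omega]=\int_{\Omega^c}\varphi\,(1+\tau^2P_1)+O\big(\tau^6\log(1/\tau)\big)\le C\tau^4,$$
where the term containing $P_1$ is bounded by Cauchy–Schwarz. Finally,
$$\int(\sqrt\rho-\sqrt\varphi)^2\le\int_\Omega\varphi\,(\rho/\varphi-1)^2+\int_{\Omega^c}(\rho+\varphi)\le C\tau^4 .$$
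This proves the claim.

**Smoothing.** Put $\eta=\tau N^{1/4}$. We may assume that $\eta$, and hence $\tau$, is below a small absolute constant. Let $\tilde V_k=V_k+\tau\xi^{(k)}$, with independent copies $\xi^{(k)}$ of $\xi$, and let $U=(1-\nu\tau^2)\tilde V$. Squared Hellinger distance is subadditive over products. So (10) and (4) give
$$d_{TV}(\tilde V,G)\le C\eta^2,\qquad d_{TV}(U,G)\le C\eta^2.\tag{14}$$

For a nonempty convex set $K$ and $s>0$, define
$$\psi_{K,s}(y)=\min\Big\{1,\frac{s^2}{\operatorname{dist}(y,K)^2}\Big\}=\int_0^1\mathbf 1\big[\operatorname{dist}(y,K)<s/\sqrt t\big]\,dt.\tag{15}$$
We use the following observation twice. If a random vector $Z$ satisfies $\mathbb E\langle e,Z-y\rangle^2\le s^2$ for every unit vector $e$, then $\Pr[Z\in K]\le\psi_{K,s}(y)$. To see this, separate $y$ from $K$ by the hyperplane through the nearest point of the closure of $K$, and apply Markov's inequality.

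**Upper bound.** Let $E$ be the event that every $\tilde V_k$ lies in $\Omega$ and $\tau^4\sum_k\omega(\tilde V_k)^2\le1$. By (10), the first bound in (11) and Markov's inequality, $\Pr[E^c]\le CN\tau^4=C\eta^4$.

Given $\tilde V$, the blocks $V_k-U_k=-\tau(\xi^{(k)}-\nu\tau\tilde V_k)$ are independent. On $E$, (11) shows that the conditional covariance of $V-U$ is at most $C\tau^2I$. It also shows that the conditional mean has squared norm at most $\tau^6\sum_k\omega(\tilde V_k)^2\le\tau^2$. The observation therefore gives $\Pr[V\in K\mid\tilde V]\le\psi_{K,C\tau}(U)$ on $E$. By (14), (15) and Lemma 1, every convex $K$ satisfies
$$\Pr[V\in K]\le\mathbb E\psi_{K,C\tau}(G)+C\eta^2\le\Pr[G\in K]+C\eta.\tag{16}$$

**Lower bound.** Put $s=\tau\sqrt\nu$, $K_0=K^{-2s}$ and $p_0=\Pr[G\in K_0]$. The set $K_0$ is convex, and Lemma 1 gives $p_0\ge\Pr[G\in K]-C\eta$. If $K_0$ is empty, there is nothing more to prove. Otherwise, apply the observation to $\tilde V$ conditionally on $V$. With (14), this gives
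$$p_0-C\eta\le\Pr[\tilde V\in K_0]\le\int_0^1\Pr\big[\operatorname{dist}(V,K_0)<s/\sqrt t\big]\,dt .$$
For $t\ge1/4$, the event in the integral implies $V\in K$. For $t<1/4$, its probability is at most $p_0+C\eta/\sqrt t$, by (16) and Lemma 1. Therefore
$$p_0-C\eta\le\tfrac34\Pr[V\in K]+\tfrac14p_0+C\eta .$$
Hence $\Pr[V\in K]\ge\Pr[G\in K]-C\eta$. Together with (16), this proves the lemma. □

### Proof of Lemma 5

Put $t=4\|x_i\|^2\le4$. If $t>N/2$, then $t^2/\sqrt N>1/4$ and the bound is trivial. Assume $t\le N/2$.

For a random vector $Z$ independent of $G$, the density of $G+Z$ relative to the law of $G$ is $\mathcal L_Z(y)=\mathbb E\exp(\langle Z,y\rangle-\|Z\|^2/2)$. Gaussian integration gives
$$\mathbb E[\mathcal L_Z(G)\mathcal L_{Z'}(G)]=\mathbb Ee^{\langle Z,Z'\rangle},$$
with $Z,Z'$ independent on the right. Apply this to the three pairs formed from $2X_i$ and $2X_i^*$:
$$\mathbb E\big(\mathcal L_{2X_i}(G)-\mathcal L_{2X_i^*}(G)\big)^2=\Big[1+\frac{\cosh t-1}N\Big]-2\Big[e^{t^2/(2N)}\Big]+\Big[\Big(1-\frac{t^2}{N^2}\Big)^{-N/2}\Big].$$
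Each square bracket equals $1+t^2/(2N)+O(t^4/N)$. The right side is therefore $O(t^4/N)$. Cauchy–Schwarz bounds the total variation distance by $Ct^2/\sqrt N$. □

### Proof of Lemma 7

The $D\times2$ matrix with rows $u_i^T$ has orthonormal columns spanning $\mathbf a,\mathbf b$. Hence $M_{ij}=u_i^TM_0u_j$ for a matrix $M_0$ with $\|M_0\|_F=\|M\|_F$, and so $M_{ij}^2\le\ell_i\ell_j\|M\|_F^2$. This gives
$$\sum_iM_{ii}^2\le\Lambda\|M\|_F^2,\qquad\sum_{i,j}M_{ij}^4\le\Lambda^2\|M\|_F^4 .$$
Given $h$, the second moment of $T_M$ is $4\sum_{i<j}\mathbf 1_{h(i)=h(j)}M_{ij}^2$. Averaging over $h$ gives the formula for $\mathbb ET_M^2$. Collision indicators of distinct unordered pairs are pairwise independent. Applying Lemma 2 conditionally on $h$, we get
$$\mathbb ET_M^4\le81\,\mathbb E\Big(4\sum_{i<j}\mathbf 1_{h(i)=h(j)}M_{ij}^2\Big)^2\le C\Big(\frac{\|M\|_F^4}{N^2}+\frac1N\sum_{i,j}M_{ij}^4\Big).$$
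Taking square roots completes the proof. □
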